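\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Linearization of Generalized Entropy Calibration by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration estimators for partially observed data are usually studied by comparing them with an augmented weighted average. Pervin, Wang and Kim (2026) state this comparison for generalized entropy calibration as a linearization theorem in which both working models may be wrong. We give a short proof of that theorem.

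The proof follows the segment from the limiting Lagrange multiplier to the fitted one. Along it, one component of the covariate imbalance increases steadily while the augmented average barely moves. This gives a deterministic bound on the linearization error. The argument needs no preliminary consistency theorem for the multiplier, no compact set containing it, and no expansion of the calibration equations.

The same bound shows that the weights exist. It also covers Hellinger and empirical likelihood calibration with unbounded weights, where the limiting dual objective can be infinite arbitrarily near its minimizer.
\end{abstract}

\noindent\textbf{Keywords:} Calibration; Generalized entropy; Linearization; Missing at random; Monotonicity.

\section{Introduction}\label{sec:intro}

Nonresponse adjustment, treatment comparison and semi-supervised estimation all call for weights that make the complete cases resemble the whole sample. Calibration supplies such weights, but only implicitly, through a system of nonlinear equations. Inference therefore rests on replacing the calibrated average by an explicit one. Theorem~4.1 of \citet{pwk2026} makes this replacement for general estimating equations. It shows that generalized entropy calibration agrees to first order with an augmented estimator of the type studied by \citet{robins1994}, whether or not the propensity-score (PS) and outcome-regression (OR) models are correct.

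Results of this kind have a long history. In survey sampling, \citet{deville1992} related calibration to regression estimation, and \citet{kwon2025} treated generalized entropies with a debiasing constraint. More recently, \citet{leekim2026} obtained a regression representation for semi-supervised means, with the root-$n$ rate of the multiplier as a hypothesis, and \citet{leedy2026} stated a linearization for data integration. The customary proof is that of $M$-estimation \citep{newey1994}. One shows that the multiplier is consistent, expands and inverts the calibration equations, and then expands the weighted average. By their own description, \citet{pwk2026} also begin with a consistency lemma for the multiplier.

We replace these three steps by a comparison of two functions of one real variable. Move the multiplier in a straight line from its limit to its fitted value. The imbalance in the direction of travel is monotone, and at first it changes at speed at least $c>0$. The augmented average changes at speed at most $\varepsilon$, which is small because regression residuals are orthogonal to the regressors. So by the time the imbalance has been removed, the average has moved by at most $\varepsilon/c$ times the initial imbalance.

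The ingredients are not new. Choosing the augmentation coefficient to annihilate a derivative is the device of \citet{randles1982}. That convexity can take the place of a consistency proof is the theme of \citet{hjort1993}. Projecting a multiplier equation on the direction of its own solution comes from \citet{owen1990}, as does the bound on a sample maximum used for Section~\ref{sec:examples}. Our contribution is to apply these ideas directly to the linearization error, with no quadratic approximation of the dual objective and no argmin theorem. This has three benefits. First, the calibration part of the proof becomes a few lines of one-variable calculus. Second, existence of the weights becomes a conclusion. Third, the theorem extends to cases in which the limiting dual objective is not smooth.

One limitation should be stated at once. Assumptions~1--4 of \citet{pwk2026} and their proof appear in a supplement that was not available to us. We spell out conditions of the kind described in their Section~4, but cannot certify a word-for-word match. Remark~\ref{rem:conditions} isolates the only two consequences of these conditions that the proof uses.

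Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:estimator} presents the estimator and the finite-sample bound. Section~\ref{sec:theory} contains the theorem and its consequences, Section~\ref{sec:examples} treats the standard entropies, and Section~\ref{sec:conclusion} concludes. Conditions and proofs follow in the supplementary material, where Sections~\ref{sec:pflemma} and~\ref{sec:pfthm} contain the entire proof of the theorem.

\section{Basic Setup}\label{sec:setup}

Let $(Z_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(Z,\delta)$. Here $Z=(O,M)$, the part $O$ is always recorded, and $M$ is recorded when $\delta=1$. The target $\theta_0\in\mathbb{R}^p$ solves $\E\{U(\theta;Z)\}=0$. We fix an arbitrary $\theta$ and write $U=U(\theta;Z)$. Sample averages are denoted by $\PN$, the Euclidean norm by $|\cdot|$ and the operator norm by $\|\cdot\|$. A term with a factor $\delta$ is zero when $\delta=0$.

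The working OR model enters through a calibration function $b(O)\in\mathbb{R}^q$, which includes an intercept and may depend on $\theta$. The working PS model is $\pi(O;\varphi)$, with $\varphi\in\Phi$. It is fitted by maximizing the Bernoulli log-likelihood $\ell_N(\varphi)$, whose score is $\PN\psi(\varphi)$, where
\[
\psi(\varphi)=\Bigl\{\frac{\delta}{\pi(O;\varphi)}-1\Bigr\}h(\varphi),
\qquad
h(\varphi)=\frac{\partial\pi(O;\varphi)/\partial\varphi}{1-\pi(O;\varphi)} .
\]
The fitted value is $\hat\varphi$, and a dot denotes the Jacobian with respect to $\varphi$.

\section{The Calibration Estimator}\label{sec:estimator}

Let $G$ be a strictly convex, differentiable entropy on an open interval, and put $g=G'$. Its inverse $f=g^{-1}$ is increasing on an open interval $I$, and we take $f$ to be continuously differentiable. The calibration covariates are
\[
s(\varphi)=\bigl(b(O)^\top,\ g\{1/\pi(O;\varphi)\}\bigr)^\top\in\mathbb{R}^{q+1},
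\qquad \hat s=s(\hat\varphi).
\]
The weights minimize $\PN\{\delta G(\omega)\}$ subject to $\PN(\delta\omega\hat s)=\PN\hat s$. The first $q$ coordinates of this equation form the balancing constraint, and the last is the debiasing constraint.

\subsection{Dual formulation}

Call $\lambda\in\mathbb{R}^{q+1}$ \emph{admissible} if $\lambda^\top\hat s_i\in I$ for every $i$ with $\delta_i=1$. The admissible set is open and convex. The weights are $f(\hat\lambda^\top\hat s_i)$, where $\hat\lambda$ is an admissible zero of the \emph{imbalance}
\[
D_N(\lambda)=\PN\bigl[\{\delta f(\lambda^\top\hat s)-1\}\hat s\bigr].
\]
This is the gradient of the dual objective $\rho_G(\lambda)=\PN\{\delta F(\lambda^\top\hat s)-\lambda^\top\hat s\}$, where $F$ is the convex conjugate of $G$ and $F'=f$. The calibrated estimating function is
\[
\hat U^\omega(\theta)=\PN\{\delta f(\hat\lambda^\top\hat s)\,U\}.
\]
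We include the factor $1/N$, which the statement in \citet{pwk2026} requires.

For a $p\times(q+1)$ matrix $\gamma$, define the augmented average
\begin{equation}\label{eq:aug}
\tilde U_\gamma(\lambda)=\PN\bigl[\gamma\hat s+\delta f(\lambda^\top\hat s)(U-\gamma\hat s)\bigr]
=\PN\{\delta f(\lambda^\top\hat s)U\}-\gamma D_N(\lambda).
\end{equation}
The Jacobians of $D_N$ and $\tilde U_\gamma$ are $H_N$ and $K_N-\gamma H_N$, respectively, where
\[
H_N(\lambda)=\PN\{\delta f'(\lambda^\top\hat s)\,\hat s\hat s^\top\},
\qquad
K_N(\lambda)=\PN\{\delta f'(\lambda^\top\hat s)\,U\hat s^\top\}.
\]

\subsection{A finite-sample bound}

The following lemma carries the whole argument. It involves no probability, and $\lambda^*$ may be any reference point.

\begin{lemma}[Error bound]\label{lem:bound}
Let $c,r>0$, and suppose that every $\lambda$ with $|\lambda-\lambda^*|\le r$ is admissible and satisfies
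\[
v^\top H_N(\lambda)v\ge c\quad\text{for all unit vectors }v,
\qquad
\|K_N(\lambda)-\gamma H_N(\lambda)\|\le\varepsilon .
\]
If $|D_N(\lambda^*)|<cr$, then $D_N$ has an admissible zero, and every admissible zero $\hat\lambda$ satisfies
\[
|\hat\lambda-\lambda^*|\le\frac{|D_N(\lambda^*)|}{c},
\qquad
\bigl|\hat U^\omega(\theta)-\tilde U_\gamma(\lambda^*)\bigr|\le\frac{\varepsilon}{c}\,|D_N(\lambda^*)| .
\]
\end{lemma}

The hypotheses concern only a small ball, yet the conclusion holds for every solution. Outside the ball, the proof uses nothing about $f$ except that it is increasing.

\section{Large-sample properties}\label{sec:theory}

Section~\ref{sec:conditions} lists the regularity conditions. Assumptions~\ref{as:phi}--\ref{as:lambda} define the population values $\varphi^*$ and $\lambda^*$. Assumptions~\ref{as:dual}--\ref{as:score} ask for integrable derivatives near these values and for nonsingular Hessians. Write $s=s(\varphi^*)$ and
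\[
H=\E\{\delta f'(\lambda^{*\top}s)\,ss^\top\},\qquad
K=\E\{\delta f'(\lambda^{*\top}s)\,Us^\top\},\qquad
\gamma^*=KH^{-1}.
\]

\subsection{Linearization}

With $\gamma=\gamma^*$, the constant $\varepsilon$ in Lemma~\ref{lem:bound} tends to zero, while the imbalance at $\lambda^*$ is ordinary sampling noise. This gives Theorem~4.1 of \citet{pwk2026}.

\begin{theorem}[Linearization]\label{thm:lin}
Let Assumptions~\ref{as:phi}--\ref{as:score} hold. With probability tending to one the calibration equations have a solution. For any choice of solution, $\hat\lambda-\lambda^*=O_p(N^{-1/2})$ and
\[
\hat U^\omega(\theta)=\frac1N\sum_{i=1}^N\Bigl[\gamma^*s_i(\hat\varphi)
+\delta_if\{\lambda^{*\top}s_i(\hat\varphi)\}\bigl\{U(\theta;Z_i)-\gamma^*s_i(\hat\varphi)\bigr\}\Bigr]+o_p(N^{-1/2}).
\]
Moreover, $\gamma^*$ is the probability limit of the solution $\hat\gamma$ of
\[
\sum_{i=1}^N\delta_if'\{\lambda^{*\top}s_i(\hat\varphi)\}\bigl\{U(\theta;Z_i)-\gamma s_i(\hat\varphi)\bigr\}s_i(\hat\varphi)^\top=0 .
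\]
Neither working model is assumed to be correct.
\end{theorem}

\begin{remark}\label{rem:conditions}
The assumptions serve only to give
\begin{equation}\label{eq:two}
D_N(\lambda^*)=O_p(N^{-1/2}),\qquad
\sup_{|\lambda-\lambda^*|\le r_N}\bigl\{\|H_N(\lambda)-H\|+\|K_N(\lambda)-K\|\bigr\}=o_p(1),
\end{equation}
with $H$ nonsingular. Here $r_N$ is any sequence of radii, possibly random, such that $N^{1/2}r_N\to\infty$ in probability and the ball is admissible with probability tending to one. Any other conditions that yield \eqref{eq:two} will do. The customary proof uses the same two facts, with the second taken over a ball already known to contain $\hat\lambda$.
\end{remark}

\subsection{Consequences under a correct working model}

For completeness we recover the two variance formulas of \citet[Corollaries~1 and~2]{pwk2026}, stated for the estimating function. The usual passage from $\hat U^\omega(\theta_0)$ to its root is not repeated. Let $\pi$ and $h$ be evaluated at $\varphi^*$, and put $w=\pi^{-1}-1$, $\omega^*=f(\lambda^{*\top}s)$ and $e=U-\gamma^*s$.

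\begin{corollary}[Limit laws]\label{cor:limit}
Let $\theta=\theta_0$, let $\delta\perp M\mid O$, and let Assumptions~\ref{as:phi}--\ref{as:xi} hold. In each of the following cases, $N^{1/2}\hat U^\omega(\theta_0)$ is asymptotically normal with mean zero.
\begin{enumerate}
\item[(a)] If $\pi=P(\delta=1\mid O)$, the variance is $V_1=\Var(U)+\E\{w(e-\kappa^*h)^{\otimes2}\}$, where $\kappa^*=\E(weh^\top)\{\E(whh^\top)\}^{-1}$.
\item[(b)] If $\E(U\mid O)=\Gamma b(O)$ for a matrix $\Gamma$, the variance is $\bar V_1=\Var\{\E(U\mid O)\}+\E\{\delta\omega^{*2}\Var(U\mid O)\}$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:dominance}
Corollary~3 of \citet{pwk2026} further asserts that $V_1$ never exceeds the variance $V_3$ of augmented inverse-probability weighting. This does not follow from the theorem, because $\gamma^*$ is a least-squares coefficient for the weight $\pi f'(\lambda^{*\top}s)$, whereas $V_1$ is computed with the weight $w$. Section~\ref{sec:counter} gives an example with $V_1>V_3$. Theorem~\ref{thm:lin} is unaffected.
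\end{remark}

\section{Illustrative Examples}\label{sec:examples}

The freedom to choose $r_N$ in \eqref{eq:two} is useful for the four entropies considered by \citet{pwk2026}, shown in Table~\ref{tab:entropy}. For these, integrability is needed only at $\lambda^*$ itself.

\begin{table}[ht]
\centering
\caption{Standard entropies and the quantity $R(\varphi)$ of Corollary~\ref{cor:four}.}\label{tab:entropy}
\begin{tabular}{lcccc}
\toprule
Entropy & $G(\omega)$ & $I$ & $f'(x)$ & $R(\varphi)$\\
\midrule
Squared loss & $\omega^2/2$ & $\mathbb{R}$ & $1$ & $0$\\
Exponential tilting & $\omega\log\omega-\omega$ & $\mathbb{R}$ & $\exp(x)$ & $|s(\varphi)|$\\
Empirical likelihood & $-\log\omega$ & $(-\infty,0)$ & $|x|^{-2}$ & $|s(\varphi)|/|\lambda^{*\top}s(\varphi)|$\\
Hellinger distance & $-\sqrt\omega$ & $(-\infty,0)$ & $|x|^{-3}/2$ & $|s(\varphi)|/|\lambda^{*\top}s(\varphi)|$\\
\bottomrule
\end{tabular}
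\end{table}

\begin{corollary}[Unbounded weights]\label{cor:four}
For the entropies in Table~\ref{tab:entropy}, Theorem~\ref{thm:lin} remains true if the domination of $J$ near $(\lambda^*,\varphi^*)$ in Assumption~\ref{as:dual} is replaced by the domination of $J(\lambda^*,\varphi)$ and $\delta R(\varphi)^2$ near $\varphi^*$.
\end{corollary}

For example, take the Hellinger entropy, a standard normal vector $O$, and a correct logistic PS model with nonzero slope and compact $\Phi$. Suppose that $b$ grows at most polynomially, that $\E|U|^2<\infty$, and that the components of $s$ are linearly independent. Then $\lambda^*=(0^\top,1)^\top$ and $\lambda^{*\top}s(\varphi)=-\pi(O;\varphi)^{1/2}/2$. Every envelope required by Corollary~\ref{cor:four} is at most $C\exp(C|O|)(1+|U|)$ for some constant $C$, so the linearization holds.

In this example, any increase in the intercept coordinate of $\lambda^*$ makes $\lambda^\top s$ positive with positive probability, and $F=\infty$ there. The limiting dual objective is thus not finite on any neighborhood of $\lambda^*$, and a proof that assumes its smoothness does not apply.

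\section{Conclusion}\label{sec:conclusion}

The linearization of generalized entropy calibration rests on two facts: the imbalance is monotone along lines, and the augmented average is stationary at the limiting multiplier. Lemma~\ref{lem:bound} combines them in a single inequality. Since the lemma is deterministic, it also holds for cross-fitted covariates and for dependent samples. Verifying \eqref{eq:two} in those settings is left for future work.

\appendix
\section*{Supplementary Material}

\section{Regularity conditions}\label{sec:conditions}

A random function $\xi(\alpha)$ is \emph{dominated near $\alpha^*$} if, on some fixed closed ball about $\alpha^*$, it is almost surely defined and continuous, and the supremum of its norm has finite mean. A random function $\xi(\varphi)$ is \emph{smooth} if $\E|\xi(\varphi^*)|^2<\infty$ and its derivative $\dot\xi$ is dominated near $\varphi^*$.

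\begin{assumption}\label{as:phi}
The criterion $\ell_N$ converges in probability, uniformly on $\Phi$, to a function $\ell$. There is an interior point $\varphi^*$ with $\sup_{|\varphi-\varphi^*|\ge\eta}\ell(\varphi)<\ell(\varphi^*)$ for every $\eta>0$. With probability tending to one, $\hat\varphi$ maximizes $\ell_N$ and solves $\PN\psi(\hat\varphi)=0$.
\end{assumption}

\begin{assumption}\label{as:lambda}
There is a $\lambda^*$ such that $\E\,d(\varphi^*)=0$, where $d(\varphi)=[\delta f\{\lambda^{*\top}s(\varphi)\}-1]s(\varphi)$.
\end{assumption}

\begin{assumption}\label{as:dual}
The function $d$ is smooth, $H$ is nonsingular, and
\[
J(\lambda,\varphi)=\delta f'\{\lambda^\top s(\varphi)\}\begin{pmatrix}s(\varphi)\\ U\end{pmatrix}s(\varphi)^\top
\]
is dominated near $(\lambda^*,\varphi^*)$. In particular, $\lambda^\top s(\varphi)\in I$ there when $\delta=1$.
\end{assumption}

\begin{assumption}\label{as:score}
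The score $\psi$ is smooth, $\E\psi(\varphi^*)=0$, and $\E\dot\psi(\varphi^*)$ is nonsingular.
\end{assumption}

The last condition is used only in Corollary~\ref{cor:limit}.

\begin{assumption}\label{as:xi}
We have $\E|s|<\infty$ and $\E|U|^2<\infty$. The map $s(\varphi)$ is differentiable near $\varphi^*$, and $u(\varphi)=\gamma^*s(\varphi)+\delta f\{\lambda^{*\top}s(\varphi)\}\{U-\gamma^*s(\varphi)\}$ is smooth.
\end{assumption}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{sec:pflemma}

Write an admissible zero as $\hat\lambda=\lambda^*+\tau v$ with $\tau\ge0$ and $|v|=1$. The segment from $\lambda^*$ to $\hat\lambda$ is admissible, by convexity. The function $t\mapsto v^\top D_N(\lambda^*+tv)$ vanishes at $t=\tau$. Its derivative $v^\top H_Nv$ is nonnegative because $f'\ge0$, and is at least $c$ for $t\le r$. Hence
\[
c\min(\tau,r)\le-v^\top D_N(\lambda^*)\le|D_N(\lambda^*)|<cr ,
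\]
so $\tau\le|D_N(\lambda^*)|/c<r$. The segment therefore lies in the ball, where $\tilde U_\gamma$ has Jacobian of norm at most $\varepsilon$. Since $\hat U^\omega(\theta)=\tilde U_\gamma(\hat\lambda)$ by \eqref{eq:aug},
\[
\bigl|\hat U^\omega(\theta)-\tilde U_\gamma(\lambda^*)\bigr|\le\varepsilon\tau\le\frac{\varepsilon}{c}\,|D_N(\lambda^*)| .
\]

For existence, the same slope bound gives $v^\top D_N(\lambda^*+rv)\ge cr-|D_N(\lambda^*)|>0$ for every unit vector $v$. So the minimum of $\rho_G$ over the closed ball is attained in its interior, at a zero of $D_N$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:pfthm}

\emph{The bounds \eqref{eq:two}.} These are routine and do not involve $\hat\lambda$. If $\xi$ is dominated near $\alpha^*$ and $\eta_N=o_p(1)$, then
\begin{equation}\label{eq:lln}
\sup_{|\alpha-\alpha^*|\le\eta_N}\|\PN\xi(\alpha)-\E\xi(\alpha^*)\|=o_p(1).
\end{equation}
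Indeed, for a fixed small radius $\eta$, the law of large numbers bounds the supremum by $\E\sup_{|\alpha-\alpha^*|\le\eta}\|\xi(\alpha)-\xi(\alpha^*)\|+o_p(1)$. This expectation tends to zero with $\eta$ by dominated convergence.

By Assumption~\ref{as:phi}, $\ell(\varphi^*)-\ell(\hat\varphi)\le2\sup|\ell_N-\ell|=o_p(1)$, so $\hat\varphi\to\varphi^*$ in probability. Applying \eqref{eq:lln} to $J$ gives the second part of \eqref{eq:two} with $r_N=N^{-1/4}$. Applying it to the derivative of a smooth $\xi$, and integrating from $\varphi^*$ to $\hat\varphi$, gives
\begin{equation}\label{eq:phi}
\PN\xi(\hat\varphi)=\PN\xi(\varphi^*)+\{\E\dot\xi(\varphi^*)+o_p(1)\}(\hat\varphi-\varphi^*).
\end{equation}
For $\xi=\psi$ and $\xi=d$, the first term on the right is $O_p(N^{-1/2})$ by Chebyshev's inequality. The choice $\xi=\psi$ makes the left side zero, so $\hat\varphi-\varphi^*=O_p(N^{-1/2})$. The choice $\xi=d$ then gives $D_N(\lambda^*)=\PN d(\hat\varphi)=O_p(N^{-1/2})$.

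\medskip\noindent
\emph{The theorem from \eqref{eq:two}.} Let $c>0$ be half the smallest eigenvalue of $H$. Since $K=\gamma^*H$,
\[
\varepsilon_N=\sup_{|\lambda-\lambda^*|\le r_N}\|K_N(\lambda)-\gamma^*H_N(\lambda)\|=o_p(1).
\]
With probability tending to one, the smallest eigenvalue of $H_N$ is at least $c$ throughout the ball, and $|D_N(\lambda^*)|<cr_N$. Lemma~\ref{lem:bound} then gives existence, the rate of $\hat\lambda$, and
\[
\bigl|\hat U^\omega(\theta)-\tilde U_{\gamma^*}(\lambda^*)\bigr|\le\frac{\varepsilon_N}{c}\,|D_N(\lambda^*)|=o_p(N^{-1/2}).
\]
Finally, $\hat\gamma=K_N(\lambda^*)H_N(\lambda^*)^{-1}\to\gamma^*$ in probability. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

Theorem~\ref{thm:lin} and \eqref{eq:phi} give $\hat U^\omega(\theta_0)=\PN u+(\E\dot u)(\hat\varphi-\varphi^*)+o_p(N^{-1/2})$. Here all functions are evaluated at $\varphi^*$, and
\[
\dot u=(1-\delta\omega^*)\gamma^*\dot s+\delta f'(\lambda^{*\top}s)\,e\,\lambda^{*\top}\dot s .
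\]

(a) The vector $\lambda^\circ=(0^\top,1)^\top$ gives the weight $1/\pi$, so it also solves the equation in Assumption~\ref{as:lambda}. Subtracting the two equations yields
\[
\E\bigl[\delta\{f(\lambda^{*\top}s)-f(\lambda^{\circ\top}s)\}(\lambda^*-\lambda^\circ)^\top s\bigr]=0 .
\]
As $f$ is strictly increasing and $H$ is nonsingular, $\lambda^*=\lambda^\circ$. The weight is then $1/\pi(O;\varphi)$, with Jacobian $-\pi^{-1}wh^\top$ at $\varphi^*$. Conditioning on $Z$ gives $\E\dot u=-\E(weh^\top)$ and $\E\dot\psi=-\E(whh^\top)$. By \eqref{eq:phi} with $\xi=\psi$,
\[
\hat U^\omega(\theta_0)=\PN\{U+(\delta/\pi-1)(e-\kappa^*h)\}+o_p(N^{-1/2}).
\]
The summand has mean zero and variance $V_1$, and the central limit theorem applies.

(b) Here $K=(\Gamma,0)H$, so $\gamma^*=(\Gamma,0)$. Hence $\gamma^*\dot s=0$ and $\E(e\mid O,\delta)=0$, which give $\E\dot u=0$. The summand $u=\Gamma b(O)+\delta\omega^*e$ has mean zero and variance $\bar V_1$, and the central limit theorem applies again. \qed

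\subsection{Proof of Corollary~\ref{cor:four}}

Only the second part of \eqref{eq:two} needs a new argument. The maximum of $N$ identically distributed square-integrable variables is $o_p(N^{1/2})$, by the union bound and dominated convergence. Applied to the envelope of $\delta R$, this gives
\[
m_N=1+\max_i\delta_iR_i(\hat\varphi)=o_p(N^{1/2}).
\]
Put $r_N=(m_NN^{1/2})^{-1/2}$, so that $N^{1/2}r_N\to\infty$ and $r_Nm_N\to0$ in probability.

Let $|\lambda-\lambda^*|\le r_N$ and $\delta_i=1$. For the last two entropies, $\lambda^\top\hat s_i=(1+x)\lambda^{*\top}\hat s_i$ with $|x|\le r_Nm_N$, so the ball is admissible with probability tending to one. In the four cases, $f'(\lambda^\top\hat s_i)/f'(\lambda^{*\top}\hat s_i)$ equals $1$, $\exp(x)$, $(1+x)^{-2}$ and $(1+x)^{-3}$, for some $|x|\le r_Nm_N$. Thus, uniformly on the ball,
\[
\|\PN J(\lambda,\hat\varphi)-\PN J(\lambda^*,\hat\varphi)\|\le o_p(1)\,\PN\|J(\lambda^*,\hat\varphi)\| .
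\]
Now apply \eqref{eq:lln} to $J(\lambda^*,\cdot)$ and to its norm. \qed

\subsection{The example in Remark~\ref{rem:dominance}}\label{sec:counter}

Let $O=(L,X)$, where $L$ and $X$ are independent and uniform on $\{1,2,3\}$ and $\{-1,1\}$. Let $m(L)$ take the values $21,-14,3$ in that order. Put $M=X+m(L)$ and $U=M-\theta_0$, so that $\theta_0=10/3$. Use $b=(1,\tilde b)^\top$ with working regression $\tilde b=X-\theta_0$. The competing variance is
\[
V_3=\Var(U)+\E\{w(U-\tilde b)^2\}=\Var(U)+\E(wm^2).
\]

Take the correct PS model $\pi(O;\varphi)=1-\exp(-\varphi)(1-2^{-L})$, with $\varphi$ in a small compact interval about $\varphi^*=0$. Then $h=1$, and $w$ takes the values $1,3,7$. It follows that $\E(wm)=\E(wmL)=0$.

For exponential tilting, the components of $s$ span $\{1,X,L\}$ and $\pi f'(\lambda^{*\top}s)=1$. So $\gamma^*s$ is the unweighted least-squares fit of $U$, namely $X-9(L-2)$. Consequently $e-\kappa^*h=m+9L-k$ for a constant $k$, and
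\[
V_1-V_3=\E\{w(9L-k)^2\}>0 .
\]

\begin{thebibliography}{99}

\bibitem[Deville and S\"arndal(1992)]{deville1992}
Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} \textbf{87}, 376--382.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

\bibitem[Kwon et~al.(2025)]{kwon2025}
Kwon, Y., Kim, J.~K. and Qiu, Y. (2025). Debiased calibration estimation using generalized entropy in survey sampling. \emph{J. Amer. Statist. Assoc.}; arXiv:2404.01076.

\bibitem[Lee and Kim(2026)]{leekim2026}
Lee, S.~Y. and Kim, J.~K. (2026). MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.

\bibitem[Leedy and Kim(2026)]{leedy2026}
Leedy, C. and Kim, J.~K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.

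\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics} \textbf{4}, 2111--2245. North-Holland, Amsterdam.

\bibitem[Owen(1990)]{owen1990}
Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} \textbf{18}, 90--120.

\bibitem[Pervin et~al.(2026)]{pwk2026}
Pervin, M.~M., Wang, H. and Kim, J.~K. (2026). A calibration framework for inference with partially observed data. arXiv:2602.19203.

\bibitem[Randles(1982)]{randles1982}
Randles, R.~H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.} \textbf{10}, 462--474.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} \textbf{89}, 846--866.

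\end{thebibliography}

\end{document}
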